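\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{Stronger Inapproximability of EFX for Chores:\\ Binary Marginals, Submodular Costs, and Few Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate envy-freeness up to any item (EFX) for indivisible chores. Christoforidis and Santorinaios showed that superadditive costs admit no constant approximation, using instances in which one chore can raise a cost by an arbitrarily large amount. We prove that the impossibility persists when every marginal cost is $0$ or $1$: for every $n\ge4$ there is such a superadditive instance with $n$ agents and no $\alpha$-EFX allocation for any $\alpha<n-2$. This is tight up to an additive $2$, since we also show that binary marginals always allow an $n$-EFX allocation. For supermodular costs with binary marginals we obtain a lower bound of $\Omega(n/\log n)$. We then turn to costs without complementarities. For submodular costs we raise the best lower bound from about $11/10$ to $4/3-o(1)$ as the number of agents grows. For three agents we raise it from $2^{1/3}$ to $\sqrt2$ under subadditive costs, and from $20/19$ to $\sqrt{6/5}$ under submodular costs. Finally, eight agents with XOS costs suffice to rule out every factor below the golden ratio.
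\end{abstract}

\section{Introduction}\label{sec:intro}

A division of items is \emph{envy-free} if nobody would rather have the share of somebody else. With indivisible items this is often impossible, so discrete fair division works with relaxations. A particularly demanding one is \emph{envy-freeness up to any item} (EFX) \citep{CKM19}. For chores, it asks that an agent who drops any one of her chores be left with a bundle that costs her no more than any other agent's bundle would. If she may be left with up to $\alpha$ times that cost, the allocation is $\alpha$-EFX.

\citet{CS24} proved that EFX allocations of chores can fail to exist. Their main theorem gives, for every $\alpha$, an instance with three agents and superadditive costs that has no $\alpha$-EFX allocation. The costs in it have extreme complementarities: two chores that are free on their own are arbitrarily expensive together. Later work has shown that exact EFX fails under much milder costs as well, including additive costs \citep{HT26} and costs with binary marginals \citep{LLTZ26}. The known approximation gaps for such costs, however, are small constants. This leaves the following question.

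\begin{quote}
\emph{How much of the inapproximability remains when a single chore can add only one unit of cost, or when there are no complementarities at all?}
\end{quote}

We answer the first part up to an additive constant, and we improve several of the known lower bounds for the second.

\subsection{Our Contributions}

There are $n$ agents with monotone costs, and every chore must be allocated. Our main results are the following.

\begin{itemize}
\item For every $n\ge4$ there is an instance with superadditive costs and binary marginals that has no $\alpha$-EFX allocation for any $\alpha<n-2$ (\Cref{th:main}). If the costs must also be supermodular, the lower bound is $\Omega(n/\log n)$ (\Cref{th:supermod}). To our knowledge, the best earlier lower bound for any class with binary marginals was $2$, with $255$ agents \citep{Chr26}, and the smallest counterexample to exact EFX with binary marginals had $18$ agents \citep{LLTZ26}.
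\item For submodular costs and every $n\ge100$, no factor below $4/3-O(\log n/n)$ can be guaranteed (\Cref{th:submod}). The best earlier bound, about $11/10$, comes from an additive instance \citep{QFL26}.
\item For subadditive costs and every $n\ge3$, no factor below $\sqrt2$ can be guaranteed. For three agents with submodular costs the bound is $\sqrt{6/5}$ (\Cref{th:three}). The earlier bounds for three agents were $2^{1/3}$ and $20/19$, respectively \citep{Chr26}.
\end{itemize}

We also give, for every $n\ge8$, an explicit XOS instance that rules out all factors below the golden ratio (\Cref{th:golden}). The subadditive and XOS results are improvements for small numbers of agents only. They do not exceed the factor $2$ known for $255$ agents.

Two positive results show the limits of these constructions. Every instance with binary marginals has an $n$-EFX allocation (\Cref{th:upper}). Thus, for $n\ge4$, the optimal factor under binary marginals lies between $n-2$ and $n$, with or without superadditivity. Moreover, EFX allocations exist if each cost function takes at most two values on nonempty bundles (\Cref{cor:two}), whereas three values already rule out any finite guarantee (\Cref{cor:three}).

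\subsection{Related Work}

We discuss only the work closest to ours.

\paragraph{EFX for goods.} A $1/2$-approximation exists for subadditive valuations \citep{PR20}, while exact EFX can fail even for submodular ones \citep{AMM26,MS26}. For monotone valuations with binary marginals, exact EFX allocations always exist \citep{BSY23}. By \Cref{th:main}, goods and chores are therefore separated in this class by a factor linear in $n$.

\paragraph{EFX for chores.} Under additive costs, exact EFX can fail for every $n\ge4$ \citep{HT26}, and $2$-EFX allocations always exist \citep{GM26}. The factor $2$ is also attainable for three agents with subadditive costs \citep{AADM24}. For binary marginals, \citet{TWYZ25} obtained exact EFX under cancelable costs and $2$-EFX under submodular costs. For arbitrary costs with binary marginals they found envy-free partial allocations that leave at most $n-1$ chores unallocated. We adapt this last argument in \Cref{sec:upper}.

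\paragraph{Earlier constructions.} \citet{LLTZ26} disproved the existence of EFX for XOS and for supermodular costs with binary marginals. They label the chores by binary words, so that each agent's coordinate splits the chores into two sides. \citet{Chr26} reached the factor $2$ for XOS costs by choosing labels with a \emph{pair expansion} property. The labels, the choice of $3n-1$ chores and the use of expansion in \Cref{sec:pairs} come from these two papers. What we add there is a stronger form of expansion, proved by a random choice, and the submodular cost function. \Cref{th:main} replaces pairs by large sets and labels by a coloring.

Compressing the values of an ordinal counterexample to make it subadditive is an idea of \citet{MS26}, carried over to chores by \citet{Chr26}. The bound $2^{1/3}$ comes from a counterexample with four cost levels, and our bound $\sqrt2$ comes from a new one with three.

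\subsection{Paper Outline}

\Cref{sec:prelim} fixes the model. \Cref{sec:main} contains the lower bounds for binary marginals and for submodular costs, and \Cref{sec:few} those for few agents. \Cref{sec:positive} proves the positive results. We close with two open questions.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $N=\{1,\dots,n\}$ of agents, a set $M$ of $m$ chores, and a cost function $c_i:2^M\to\mathbb R_{\ge0}$ for each agent. We write $S\cup e$ and $S\setminus e$ for $S\cup\{e\}$ and $S\setminus\{e\}$.

\paragraph{Cost functions.} All cost functions are monotone and vanish on the empty set. A function $c$ is \emph{superadditive} if $c(S\cup T)\ge c(S)+c(T)$ for all disjoint $S,T$, and \emph{subadditive} if the reverse inequality always holds. It is \emph{XOS} if it is a maximum of nonnegative additive functions. It is \emph{submodular} if
\begin{equation}\label{eq:submod}
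c(S\cup x)+c(S\cup y)\ge c(S\cup\{x,y\})+c(S)\qquad\text{for all $S$ and all distinct $x,y\notin S$},
\end{equation}
and \emph{supermodular} if the reverse inequality always holds. Submodular costs are XOS, XOS costs are subadditive, and supermodular costs are superadditive. We say that $c$ has \emph{binary marginals} if $c(S\cup e)-c(S)\in\{0,1\}$ for all $S$ and $e$.

\paragraph{Allocations and envy.} A \emph{partial allocation} $X=(X_1,\dots,X_n)$ consists of disjoint, possibly empty, bundles of chores. It is an \emph{allocation} if the bundles cover $M$. Agent $i$ \emph{envies} $j$ if $c_i(X_i)>c_i(X_j)$. The \emph{residual cost} of a bundle is
\[
\hat c_i(S)=\max_{e\in S}c_i(S\setminus e),\qquad \hat c_i(\emptyset)=0.
\]
By monotonicity, $\hat c_i(S)\ge c_i(T)$ for every proper subset $T$ of $S$.

\begin{definition}[$\alpha$-EFX]
Let $\alpha\ge1$. An allocation $X$ is $\alpha$-EFX if $\hat c_i(X_i)\le\alpha\cdot c_i(X_j)$ for all agents $i,j$. It is EFX if this holds with $\alpha=1$.
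\end{definition}

As in \citet{CS24}, the removed chore may have zero marginal cost.

\subsection{The Lov\'asz Local Lemma}

We use the symmetric form of the local lemma \citep[Corollary 5.1.2]{AS16}. Consider finitely many events, each of probability at most $p$ and each mutually independent of all but at most $d$ of the others. If $\mathrm e\,p\,(d+1)\le1$, then with positive probability none of them occurs.

\section{Inapproximability under Binary Marginals and Submodular Costs}\label{sec:main}

In the instances of this section, the number of chores is one less than a multiple of $n$, so some bundle is smaller than average. We make every small bundle cheap for many agents. Those agents cannot accept a large bundle, and the surplus chores pile up with the few who remain.

\subsection{A Linear Lower Bound for Superadditive Costs}

\begin{theorem}\label{th:main}
For every $n\ge4$ there is an instance with $n$ agents, $O(n^2\log n)$ chores and superadditive cost functions with binary marginals that has no $\alpha$-EFX allocation for any $\alpha<n-2$.
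\end{theorem}

\begin{proof}
Let $k=\lceil10n\ln n\rceil-1$ and $m=(k+1)n-1$.

\begin{claim}\label{cl:color}
The $k$-subsets of $M$ can be colored with the colors $1,\dots,n$ so that every $(k+1)$-subset of $M$ contains $k$-subsets of all $n$ colors.
\end{claim}

\begin{proof}
Color the $k$-subsets independently and uniformly at random. For a $(k+1)$-set $S$, let $E_S$ be the event that some color is missing among its $k+1$ subsets of size $k$. Then
\[
\Pr[E_S]\le n(1-1/n)^{k+1}\le n^{-9}.
\]
The event $E_S$ is mutually independent of the events $E_T$ with $|S\cap T|<k$, because these are determined by the colors of other $k$-sets. The number of sets $T$ with $|S\cap T|=k$ is $d=(k+1)(m-k-1)$, so $d+1\le n(k+1)^2\le121\,n^3\ln^2n$. For $n\ge4$ we have $121\,\mathrm e\,n^{-6}\ln^2n<1$, and the local lemma applies.
\end{proof}

Fix such a coloring and define
\[
c_i(S)=\begin{cases}
|S|-k,&|S|>k,\\
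1,&|S|=k\text{ and $S$ has color $i$},\\
0,&\text{otherwise}.
\end{cases}
\]
Sets of size $k-1$ cost $0$ and sets of size $k+1$ cost $1$, so all marginals are $0$ or $1$. To check superadditivity, take disjoint sets $S$ and $T$. If one of them costs $0$, the inequality follows from monotonicity. Otherwise both have at least $k$ chores, and since $k\ge2$,
\[
c_i(S\cup T)=|S|+|T|-k\ge(|S|-k+1)+(|T|-k+1)\ge c_i(S)+c_i(T).
\]

Now let $X$ be an $\alpha$-EFX allocation. Since $kn<m<(k+1)n$, some bundle $X_j$ has at most $k$ chores, and some bundle has more. Let $i$ be any agent with $|X_i|>k$. By Claim~\ref{cl:color}, a proper subset of $X_i$ has color $i$, so $\hat c_i(X_i)\ge1$. Hence $c_i(X_j)>0$, which means that $X_j$ has exactly $k$ chores and color $i$.

The set $X_j$ has only one color, so $i$ is the only agent with more than $k$ chores. It follows that
\[
|X_i|\ge m-(n-1)k=k+n-1.
\]
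Thus $\hat c_i(X_i)\ge n-2$ while $c_i(X_j)=1$, and therefore $\alpha\ge n-2$.
\end{proof}

\subsection{Supermodular and Submodular Costs}\label{sec:pairs}

To obtain costs with more structure we take $k=2$. Every agent $i$ is given a partition $(L_i,R_i)$ of the chores into two \emph{sides}. She \emph{splits} a set if it has at most one chore on each of her sides. In particular, she splits every set of size at most one. Throughout this subsection,
\[
n\ge100,\qquad m=3n-1,\qquad\lambda=\log_2(9n^3).
\]
The ratio $(n-1)/\lambda$ is increasing in this range and exceeds $4$ at $n=100$.

\begin{lemma}\label{lem:pairs}
The sides can be chosen so that, in every allocation $X$, there are agents $i,j$ with $|X_i|\ge3$ and $|X_j|\le2$ for which at least one of the following holds:
\begin{itemize}
\item[(a)] agent $i$ splits $X_j$;
\item[(b)] $|X_i|>2+(n-1)/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
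For every agent and every chore, choose the side independently and uniformly at random. Call the outcome \emph{bad} if, for some $p$ with $1\le p\le n-\lambda$, there are $p$ disjoint pairs of chores and $n-p$ agents none of whom splits any of these pairs. For fixed pairs and agents this has probability $2^{-p(n-p)}\le2^{-p\lambda}$. So the outcome is bad with probability at most
\[
\sum_{p=1}^{n}\binom np\binom m2^p2^{-p\lambda}\le\sum_{p=1}^n\Big(n\cdot\frac{9n^2}2\cdot\frac1{9n^3}\Big)^p=\sum_{p=1}^n2^{-p}<1.
\]
Fix an outcome that is not bad.

Given $X$, let $P$ be the set of agents with at most two chores, and let $p=|P|$. Since $2n<m<3n$, we have $1\le p\le n-1$. Suppose that (a) fails for all $i\notin P$ and $j\in P$. Then the agents in $P$ hold $p$ disjoint pairs, none of which is split by any of the other $n-p$ agents. Hence $n-p<\lambda$. The agents outside $P$ hold $m-2p=2(n-p)+(n-1)$ chores in total, so one of them satisfies (b), with any $j\in P$.
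\end{proof}

In both applications we use the fact that a bundle with at least three chores has two chores on the same side, and a third chore that can be removed.

\begin{theorem}\label{th:supermod}
For every $n\ge100$ there is an instance with $n$ agents, $3n-1$ chores and supermodular cost functions with binary marginals that has no $\alpha$-EFX allocation for any $\alpha\le\frac{n-1}{\log_2(9n^3)}-1$.
\end{theorem}

\begin{proof}
With the sides from \Cref{lem:pairs}, let
\[
c_i(S)=\max\{|S\cap L_i|-1,0\}+\max\{|S\cap R_i|-1,0\}.
\]
A chore has marginal cost $1$ if the bundle already meets its side, and $0$ otherwise. Thus the marginals are binary and nondecreasing, and $c_i$ is supermodular.

Let $X$ be an allocation, and take $i,j$ from \Cref{lem:pairs}. In case (a), $c_i(X_j)=0$ while $\hat c_i(X_i)\ge1$. In case (b), $c_i(X_j)\le1$ while $\hat c_i(X_i)\ge|X_i|-3>(n-1)/\lambda-1$. In either case $X$ is not $\alpha$-EFX.
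\end{proof}

A submodular function cannot give every split pair the cost of a single chore without making all nonempty bundles equally cheap. We therefore place split pairs halfway between single chores and the other pairs, and add a small additive term that penalizes the large bundle of case (b).

\begin{theorem}\label{th:submod}
For every $n\ge100$ there is an instance with $n$ agents, $3n-1$ chores and submodular cost functions that has no $\alpha$-EFX allocation for any
\[
\alpha<\frac43-\frac{4\log_2(9n^3)}{9(n-1)}.
\]
In particular, no factor below $4/3$ can be guaranteed for all submodular instances.
\end{theorem}

\begin{proof}
Let $\varepsilon=2\lambda/(n-1)$, so that $\varepsilon<1/2$. With the sides from \Cref{lem:pairs}, put $c_i(S)=f_i(S)+\varepsilon|S|$, where
\[
f_i(S)=\begin{cases}
0,&S=\emptyset,\\
2,&|S|=1,\\
3,&|S|=2\text{ and $i$ splits $S$},\\
4,&\text{otherwise}.
\end{cases}
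\]
The function $f_i$ is monotone. For $|S|=0$, $|S|=1$ and $|S|\ge2$, the left side of \eqref{eq:submod} for $f_i$ is at least $4$, $6$ and $8$, respectively, and the right side is at most the same number. So $f_i$ is submodular, and hence so is $c_i$.

Let $X$ be an allocation, and take $i,j$ from \Cref{lem:pairs}. We can remove a chore from $X_i$ and keep two chores on the same side, so
\[
\hat c_i(X_i)=4+\varepsilon(|X_i|-1).
\]
Set $\beta=(4+2\varepsilon)/(3+2\varepsilon)$. We show that $\hat c_i(X_i)\ge\beta\,c_i(X_j)$.
\begin{itemize}
\item In case (a), $c_i(X_j)\le3+2\varepsilon$ and $\hat c_i(X_i)\ge4+2\varepsilon$.
\item In case (b), $\hat c_i(X_i)>4+\varepsilon+\varepsilon(n-1)/\lambda=6+\varepsilon$. Since $c_i(X_j)\le4+2\varepsilon$ and $\varepsilon<1/2$,
\[
\beta\,c_i(X_j)\le\frac{(4+2\varepsilon)^2}{3+2\varepsilon}=5+2\varepsilon+\frac1{3+2\varepsilon}<6+\varepsilon.
\]
\end{itemize}
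As $\hat c_i(X_i)>0$, the allocation is not $\alpha$-EFX for any $\alpha<\beta$. Finally,
\[
\beta=\frac43-\frac{2\varepsilon}{3(3+2\varepsilon)}\ge\frac43-\frac{4\lambda}{9(n-1)}.\qedhere
\]
\end{proof}

\section{Inapproximability with a Few Agents}\label{sec:few}

The expansion argument needs many agents. We now give two explicit constructions for small $n$. Both have at most $2n+1$ chores and rest on only three cost levels.

\subsection{Three or More Agents}

\begin{theorem}\label{th:three}
For every $n\ge3$ there is an instance with $n$ agents, at most $2n+1$ chores and subadditive cost functions that has no $\alpha$-EFX allocation for any $\alpha<\sqrt2$. There is also an instance with three agents, seven chores and submodular cost functions that has no $\alpha$-EFX allocation for any $\alpha<\sqrt{6/5}$.
\end{theorem}

\begin{proof}
We need a set $Q$ of $q$ chores, with $5\le q\le n+2$, and a coloring of its pairs with the colors $1,\dots,n$ in which every chore lies in a pair of every color. For $n=3$, take $Q=\{1,\dots,5\}$ with the color classes
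\[
\{12,34,15\},\qquad\{13,24,25\},\qquad\{14,23,35,45\}.
\]
For $n\ge4$, let $q$ be the even number in $\{n+1,n+2\}$. The complete graph on $Q$ decomposes into $q-1\ge n$ perfect matchings. Give $n$ of them distinct colors, and color any remaining pairs arbitrarily.

Let $M=A\cup Q$, where $A$ consists of $n-1$ further chores. For agent $i$, a nonempty bundle $S$ is
\begin{itemize}
\item \emph{low} if $S\subseteq Q$ and either $|S|\le q-3$, or $|S|=q-2$ and the pair $Q\setminus S$ does not have color $i$;
\item \emph{middle} if $S$ is a single chore of $A$;
\item \emph{high} otherwise.
\end{itemize}
We order the levels as empty, low, middle, high. Adding a chore never lowers the level of a bundle.

\begin{claim}\label{cl:levels}
In every allocation $X$ there are agents $i,j$ such that, for agent $i$, some proper subset of $X_i$ has a higher level than $X_j$.
\end{claim}

\begin{proof}
Suppose not. Since $m>n$, some agent has at least two chores, so no bundle is empty. Assume that some bundle is a subset of $Q$ of size at most $q-3$. It is low for everyone, so an agent who holds a chore of $A$ holds nothing else. This accounts for $n-1$ agents, and the remaining bundle is all of $Q$, a contradiction.

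Thus every bundle that avoids $A$ has at least $q-2$ chores. There is such a bundle $X_k$ because $|A|<n$, and there is only one because $2(q-2)>q$. Each of the other $n-1$ agents therefore holds exactly one chore of $A$, and together they hold the set $D=Q\setminus X_k$, which has at most two chores. There are three cases.
\begin{itemize}
\item Two different agents each hold a chore of $D$.\\
One of them, say $i$, is not the color of the pair $D$. Then $X_k$ is low for $i$, while $X_i$ has a middle proper subset.
\item One agent $i$ holds two chores of $D$.\\
After removing one of them her bundle is still high. As $n\ge3$, some other bundle is a single chore of $A$, which is middle.
\item $|D|\le1$.\\
Choose $x\in Q$ with $Q\setminus x\subseteq X_k$, and a pair $\{x,y\}$ of color $k$. The proper subset $Q\setminus\{x,y\}$ of $X_k$ is high for $k$. Again some other bundle is a single chore of $A$.
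\end{itemize}
Each case contradicts our assumption.
\end{proof}

For the first statement, give low, middle and high bundles the costs $1$, $\sqrt2$ and $2$. All nonempty bundles cost between $1$ and $2$, so the costs are subadditive. Claim~\ref{cl:levels} rules out every $\alpha<\sqrt2$.

For the second statement, let $n=3$ and $q=5$. Give low bundles of sizes one, two and three the costs $2$, $4$ and $5$. Give middle bundles the cost $\sqrt{30}$ and high bundles the cost $6$. These costs are monotone. Since $\sqrt{30}/5=6/\sqrt{30}=\sqrt{6/5}$, Claim~\ref{cl:levels} rules out every $\alpha<\sqrt{6/5}$.

It remains to verify \eqref{eq:submod}. If $S\cup x$ or $S\cup y$ has the maximum cost $6$, it follows from monotonicity. If $S=\emptyset$, it reads $2+2\ge4$ when $x,y\in Q$, and otherwise its left side exceeds $6$. In the remaining cases $S\cup x$ and $S\cup y$ are both low. The inequality then follows from $4+4=6+2$ if $|S|=1$, and from $5+5=6+4$ if $|S|=2$.
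\end{proof}

Spreading the levels apart instead gives an unbounded gap.

\begin{corollary}\label{cor:three}
For every $n\ge3$ and $\alpha\ge1$ there is an instance with $n$ agents and no $\alpha$-EFX allocation in which each monotone cost function takes three values on nonempty bundles.
\end{corollary}

\begin{proof}
Give the three levels the costs $1,K,K^2$ for some $K>\alpha$, and apply Claim~\ref{cl:levels}.
\end{proof}

\paragraph{Remark.} Multiplying the cost of every bundle $S$ in this proof by $|S|$ makes the costs superadditive, and leaves a gap of at least $K/m$. The construction therefore also recovers the unbounded gap of \citet{CS24}, for every $n\ge3$.

\subsection{Eight or More Agents}

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$.

\begin{theorem}\label{th:golden}
For every $n\ge8$ there is an instance with $n$ agents, $2n+1$ chores and XOS cost functions that has no $\alpha$-EFX allocation for any $\alpha<\varphi$.
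\end{theorem}

\begin{proof}
Let $M=A\cup Q$, where $Q=\{b_1,b_2,b_3,u,v\}$ and $A$ consists of $2n-4$ further chores. We define four \emph{blocks},
\[
Z_0=\{b_1,b_2,b_3\}\qquad\text{and}\qquad Z_t=\{b_t,u,v\}\quad(t=1,2,3).
\]
Any two blocks intersect, and any two chores of $Q$ lie in a common block. Let $U_0=Z_1$ and $U_1=U_2=U_3=Z_0$. Then each $U_t$ is a block with $|U_t\cap Z_t|=1$.

Divide the agents into four types $t=0,1,2,3$, with at least two agents of each type. An agent of type $t$ assigns to a nonempty bundle $S$ the cost
\[
c^t(S)=\begin{cases}
1,&S\subseteq Z_t,\\
\varphi,&S=\{x\}\text{ with }x\notin Z_t,\text{ or }S=\{a,x\}\text{ with }a\in A,\ x\in U_t,\\
\varphi^2,&\text{otherwise}.
\end{cases}
\]
This function is monotone. The pairs of cost below $\varphi^2$ form a graph consisting of the triangle $Z_t$ and all edges between $A$ and $U_t$. Since $|U_t\cap Z_t|=1$, this graph has no other triangle. Hence
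\begin{equation}\label{eq:pair}
\text{every set $S\ne Z_t$ with $|S|\ge3$ contains a pair of cost $\varphi^2$ under $c^t$.}
\end{equation}

To see that $c^t$ is XOS, take the following additive functions, each equal to zero on the chores not mentioned. For every chore $x$, take the function with weight $c^t(\{x\})$ on $x$. Every pair of cost $\varphi^2$ can be written as $\{x,y\}$ with $x\notin Z_t$; for it, take the function with weight $\varphi$ on $x$ and $1$ on $y$. All these functions are bounded by $c^t$. On a set of cost $1$ or $\varphi$, a function of the first kind attains the cost. On a set of cost $\varphi^2$, one of the second kind does, by \eqref{eq:pair}.

Suppose that $X$ is $\alpha$-EFX with $\alpha<\varphi$. Distinct positive costs differ by a factor of at least $\varphi$, so $X$ is EFX. We first observe that
\begin{equation}\label{eq:block}
\text{if a bundle with at least two chores lies in a block, then some agent has at most one chore.}
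\end{equation}
Indeed, let $X_j\subseteq Z_t$ with $|X_j|\ge2$, and let $k\ne j$ be an agent of type $t$. If $|X_k|\ge2$, then $X_k$ contains a chore outside $Z_t$, and so $\hat c_k(X_k)\ge\varphi>c_k(X_j)$, which is impossible.

Since $m=2n+1$, some bundle has at least three chores. There are two cases.
\begin{itemize}
\item Some agent $i$, of type $t$, has $|X_i|\ge3$ and $X_i\ne Z_t$.\\
By \eqref{eq:pair} her residual cost is $\varphi^2$. Every other bundle must then cost her $\varphi^2$, and so it has at least two chores. Consequently $|X_i|=3$ and all other bundles are pairs. By \eqref{eq:block}, no bundle lies in a block, so each of these pairs contains a chore of $A$. None of them contains a chore of $U_t$, since it would then cost agent $i$ only $\varphi$. Therefore $X_i=U_t$. But $U_t$ is a block, a contradiction.
\item Every bundle with at least three chores is the block of its owner's type.\\
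Since blocks intersect, there is exactly one such bundle. By \eqref{eq:block}, at most $3+1+2(n-2)=2n$ chores are allocated, a contradiction.\qedhere
\end{itemize}
\end{proof}

\section{Approximations for Binary Marginals}\label{sec:positive}

We now show that \Cref{th:main} is tight up to an additive $2$. The difficulty is that an agent who sees a bundle of cost zero must have residual cost zero, whatever the factor $\alpha$. We first find either an EFX allocation or an agent who sees no such bundle. We then make sure that this agent has few surplus chores to absorb.

\subsection{A Single Cost Threshold}

Suppose that every agent $i$ has a family $\mathcal B_i$ of nonempty bundles that is closed under taking supersets. A bundle is \emph{tolerable} for $i$ if none of its proper subsets belongs to $\mathcal B_i$. Note that a bundle that is not tolerable for $i$ belongs to $\mathcal B_i$. The next proof is an application of the lone divider method \citep{Kuhn67,AHS22}.

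\begin{lemma}\label{lem:divider}
There is an allocation $X$ such that either every agent has a tolerable bundle, or all agents but one agent $d$ have tolerable bundles and $X_1,\dots,X_n\in\mathcal B_d$.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=1$ is immediate. For $n\ge2$, repeatedly remove an inclusion-minimal member of $\mathcal B_1$ from the remaining chores, until $n-1$ sets have been removed or no member remains. Call the removed sets $Y_1,\dots,Y_{n-1}$, adding empty sets if necessary, and call the remainder $Y_n$. The sets $Y_1,\dots,Y_{n-1}$ are tolerable for agent $1$. Either $Y_n$ is tolerable for her as well, or all $n$ sets belong to $\mathcal B_1$.

Join each of $Y_1,\dots,Y_{n-1}$ to those agents among $2,\dots,n$ for whom it is tolerable. If this bipartite graph has a perfect matching, we use it and give $Y_n$ to agent $1$.

Otherwise, by Hall's theorem, there is an inclusion-minimal collection $\mathcal Y$ of these sets with fewer than $|\mathcal Y|$ neighbors. Give one member of $\mathcal Y$ to agent $1$. By minimality, the other $|\mathcal Y|-1$ members can be matched to neighbors, and such a matching uses every neighbor of $\mathcal Y$. Allocate them accordingly. There remain $n-|\mathcal Y|\ge1$ agents. For each remaining agent $i$, no member of $\mathcal Y$ is tolerable, so all of them belong to $\mathcal B_i$. The induction hypothesis, applied to the remaining agents and chores, completes the allocation.
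\end{proof}

It follows that the three values in \Cref{cor:three} cannot be reduced to two. Related results for Boolean valuations, under several variants of EFX, appear in \citet{BBB20}.

\begin{corollary}\label{cor:two}
If each monotone cost function takes at most two values on nonempty bundles, then an EFX allocation exists.
\end{corollary}

\begin{proof}
If $m\le n$, give each agent at most one chore. Otherwise, let $w_i$ be the least cost of a nonempty bundle for agent $i$, and apply \Cref{lem:divider} with $\mathcal B_i=\{S:c_i(S)>w_i\}$. If some bundle is empty, then all agents have tolerable bundles. Single chores and subsets of tolerable bundles are tolerable, so we can fill each empty bundle with one chore taken from a bundle of size at least two. Now all bundles are nonempty. An agent $i$ with a tolerable bundle has residual cost at most $w_i$. The agent $d$, if there is one, assigns her maximum cost to every bundle. So the allocation is EFX.
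\end{proof}

\subsection{A Linear Upper Bound}\label{sec:upper}

\begin{theorem}\label{th:upper}
Every instance with $n$ agents whose cost functions have binary marginals admits an $n$-EFX allocation. Moreover, all agents but at most one satisfy the exact EFX condition in it.
\end{theorem}

\begin{proof}
Apply \Cref{lem:divider} with $\mathcal B_i=\{S:c_i(S)\ge1\}$. Tolerable bundles are those of residual cost zero, so in the first alternative the allocation is EFX. Assume the second alternative, with exceptional agent $d$. Call a partial allocation \emph{balanced} if
\begin{itemize}
\item[(i)] every agent has residual cost zero or envies nobody, and
\item[(ii)] all $n$ bundles cost at least $1$ to agent $d$.
\end{itemize}
We obtain one by removing chores from the bundle of $d$, one at a time, until it costs her exactly $1$. Among all balanced partial allocations, choose $X$ with the fewest unallocated chores and, subject to that, with the least total cost $\sum_ic_i(X_i)$. The proof of the following claim adapts the procedure of \citet{TWYZ25} to agents who may be envious.

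\begin{claim}
At most $n-1$ chores are unallocated in $X$.
\end{claim}

\begin{proof}
Let $\mu_i=\min_jc_i(X_j)$. Draw an arc $i\to j$ whenever $c_i(X_j)=\mu_i$, allowing loops. Let $C$ be a strongly connected component that no arc leaves. Every agent in $C$ has an outgoing arc, and every such arc lies on a directed cycle within $C$, possibly a loop.

Rotating the bundles along such a cycle gives each agent $i$ on it a bundle of cost $\mu_i$. This preserves (i) and (ii) and raises nobody's cost. By the minimality of the total cost, $c_i(X_i)=\mu_i$ for all $i\in C$.

Next, let $i\to j$ be an arc within $C$, and let $e$ be unallocated. If $c_i(X_j\cup e)=\mu_i$, we could rotate along a cycle through this arc and then give $e$ to agent $i$. She would still envy nobody, and enlarging her bundle does not affect (i) for the other agents. This contradicts the choice of $X$. Hence $c_i(X_j\cup e)=\mu_i+1$.

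Suppose that at least $n$ chores are unallocated, and give one of them to each agent in $C$. Consider $i\in C$. Every bundle that cost her $\mu_i$, including her own, is held by an agent in $C$ and now costs her $\mu_i+1$. Every other bundle already cost her at least $\mu_i+1$, since costs are integers. So she envies nobody. Agents outside $C$ keep their bundles and still satisfy (i), and (ii) is preserved. This again contradicts the choice of $X$.
\end{proof}

Agent $d$ envies nobody in $X$. Indeed, if her residual cost is zero, then her bundle costs her at most $1$, and (ii) applies. Thus $c_d(X_d)=\mu_d\ge1$. Give her all unallocated chores. Her cost becomes at most $\mu_d+n-1\le n\mu_d$, while every other bundle costs her at least $\mu_d$. All other agents still satisfy (i), and hence the exact EFX condition.
\end{proof}

\section{Conclusion and Future Work}

Superadditive chores admit no constant approximation of EFX even under binary marginals, where the optimal factor for $n\ge4$ agents lies between $n-2$ and $n$. We have also raised the lower bounds for submodular costs and for three agents with subadditive costs. Our constructions are not additive, and they do not decide whether exact EFX exists for three additive agents.

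Two questions arise directly from our results. First, can the submodular lower bound be raised beyond $4/3$, perhaps to the value $2$ known for XOS costs? Second, is $\sqrt2$ the optimal factor for three agents with subadditive costs?

\end{document}
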